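# Existence of optimal controls under nonconvex pointwise constraints for almost every target

Claude

*Autonomous unpublished manuscript*

**With applications to switching control of the heat equation**

**Abstract**

Pointwise switching constraints are not stable under weak convergence, so optimal control problems containing them may have no solution in $L^2$. The same applies to either-or, sparsity, and integrality constraints. We show that, for tracking problems, nonexistence is exceptional. The control cost may be any normal integrand of at least quadratic growth over a separable, finite, nonatomic measure space. The control-to-observation map may be any compact affine map, or a nonlinear map from a class which covers certain semilinear equations. Then every feasible problem has an optimal control for all targets outside a set which is both meagre and Haar null. In fact, a single Gaussian perturbation, depending only on the control-to-observation map, restores existence almost surely at every target and every positive amplitude. For switching control of the heat equation with terminal observation and without control bounds, we determine exactly when no target is exceptional. For the discretized problem with bounded controls and white noise on the target, we consider extreme solutions of the convex relaxation and bound the expected number of violated switching constraints independently of the mesh.

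**Keywords** Existence without convexity · Optimal control · Prevalence · Relaxation · Switching constraints

**Mathematics Subject Classification** 49J20 · 49J30 · 49J45 · 90C26

## 1 Introduction

We are concerned with tracking problems of the form

$$J_y(w):=\tfrac12\|G(w)-y\|^2+\int_I L(t,w(t))\,d\mu(t)\ \to\ \min_{w\in W}, \tag{P$_y$}$$

where $W:=L^2(I;\mathbb R^m)$ and $(I,\mu)$ is a finite nonatomic measure space, such as a time interval or a bounded domain. The map $G$ assigns to a control the observed part of the state, which lies in a Hilbert space $Y$, and $y\in Y$ is the target. The integrand $L$ may be nonconvex and may take the value $+\infty$. Thus it can encode the switching constraint $w_1w_2=0$, as well as complementarity, vanishing, either-or, cardinality, and integrality constraints.

Such constraints are lost in weak limits, and (P$_y$) can fail to have a solution, see [10, Section 2] and [26]. This is why Mehlitz [20, Section 2], following [10], poses his motivating switching problem in $H^1$. The same step is taken for complementarity constraints in [7]. It changes the problem, however, and one may ask how often it is needed.

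Three kinds of answers are known. First, for linear systems with a finite-dimensional observation, Lyapunov's convexity theorem gives existence without convexity. This goes back to Neustadt [22]. Lyapunov's theorem fails in infinite dimensions, where rounding a relaxed control generally yields only approximate solutions, see [14].

Second, one can convexify $L$ and try to show that nothing is lost. For switching controls, this is the approach of Clason, Ito, and Kunisch [8] and of Clason, Rund, Kunisch, and Barnard [9]. The resulting controls switch outside a singular set determined by the adjoint state. It is pointed out in [9] that general conditions for perfect switching are hard to give, and that properties of the particular state equation would have to be used. In the related controllability problem, Zuazua [27] excludes singular sets by analyticity and spectral assumptions.

Third, existence is generic if one may perturb the objective by distance or linear functionals on the whole control space [3, 4, 11], or if one may perturb the integrand [16]. These results do not apply to perturbations of the target. If $G$ is linear and compact, changing the target adds a functional from the range of $G^*$, and this range is itself meagre in $W$.

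Our main result, Theorem 5.1, states that varying the target is enough. Suppose that $W$ and $Y$ are separable, $G$ is compact and affine, and $L$ is a normal integrand of at least quadratic growth which admits a control of finite cost. Then (P$_y$) is solvable for almost every $y$, both in the sense of Baire category and in the sense of measure. No analyticity, unique continuation, or controllability is required. The theorem also covers the nonlinear maps described in (A2) below. If $G$ is affine and satisfies a rank condition which is weaker than injectivity, then for almost every target the optimal control is unique, it is the solution of a convex problem, and all minimizing sequences converge strongly. To our knowledge, no existence theorem of this generality was available for perturbations of the target.

The proof uses second-order information on the optimal value of the convexified problem. If (P$_y$) has no solution, an associated convex value function has positive curvature at $y$ along an infinite-dimensional subspace. On the other hand, compactness and Gaussian integration by parts make its average curvature small. The main difficulty is that the subspace depends on $y$ and ranges over an uncountable family, whereas a random element of $Y$ has only finite total variance. Proposition 4.1 resolves this by constructing directions of bounded total variance which detect all these subspaces at once.

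Section 2 introduces the switching problem, and Sect. 3 collects assumptions and basic facts. We construct the perturbation in Sect. 4 and prove the existence theorem in Sect. 5. Section 6 treats the heat equation, including an exact criterion for the presence of exceptional targets when there are no control bounds. Section 7 contains a quantitative result for discretized problems, and Sect. 8 lists some open points.

## 2 A motivating example

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, let $\Omega_u,\Omega_v\subset\Omega$ be measurable, and set $I:=(0,T)$. For $\sigma_u,\sigma_v>0$ and $x_0,y\in L^2(\Omega)$, consider

$$\begin{aligned}
&\tfrac12\|x(T)-y\|_{L^2(\Omega)}^2+\tfrac{\sigma_u}2\|u\|_{L^2(I)}^2+\tfrac{\sigma_v}2\|v\|_{L^2(I)}^2\ \to\ \min\\
&\partial_tx-\Delta x=\chi_{\Omega_u}u+\chi_{\Omega_v}v,\qquad \partial_nx=0,\qquad x(0)=x_0,\\
&uv=0,\qquad \underline u\le u\le\overline u,\qquad \underline v\le v\le\overline v\qquad\text{a.e. on }I.
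\end{aligned}\tag{SC}$$

The bounds are measurable, possibly infinite, and admit the zero control. This is the model of [20, Section 2] with the $H^1$-norms of the controls replaced by $L^2$-norms.

Let $A$ denote the negative Neumann Laplacian on $Y:=L^2(\Omega)$. Then $x(T)=e^{-TA}x_0+S(u,v)$, where

$$S(u,v):=\int_0^Te^{-(T-t)A}\big(\chi_{\Omega_u}u(t)+\chi_{\Omega_v}v(t)\big)\,dt. \tag{1}$$

This operator has a bounded kernel, so it is Hilbert–Schmidt and hence compact. We obtain an instance of (P$_y$) by setting $L(t,u,v):=\frac{\sigma_u}2u^2+\frac{\sigma_v}2v^2$ if $(u,v)$ satisfies the constraints at time $t$, and $L(t,u,v):=+\infty$ otherwise. Example 6.1 will show that (SC) can be unsolvable.

## 3 Preliminaries

We use the following assumptions.

- **(A1)** The measure space $(I,\mu)$ is complete and nonatomic with $0<\mu(I)<\infty$. The real Hilbert spaces $W$ and $Y$ are separable.
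- **(A2)** We have $G=\Gamma\circ S$, where $S\colon W\to Y$ is linear and compact. The map $\Gamma\colon Y\to Y$ has a locally Lipschitz Fréchet derivative, and $\Gamma'(z)-\mathrm{Id}$ is compact for each $z\in Y$.
- **(A3)** The function $L\colon I\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is a normal integrand, i.e., it is jointly measurable and lower semicontinuous in its second argument. There are $c>0$ and $a\in L^1(I)$ with $L(t,w)\ge c|w|^2-a(t)$. The functional $R(w):=\int_IL(t,w(t))\,d\mu$ is finite for some $w\in W$.

After rescaling $\mu$ and $L$, we may assume $\mu(I)=1$ in Sects. 3–5. Every compact affine map satisfies (A2), with $\Gamma$ a translation. Here is a nonlinear instance.

**Example 3.1** Let $\Omega\subset\mathbb R^N$, $N\le3$, be a bounded domain, and let $B\colon W\to Y:=L^2(\Omega)$ be linear and bounded. Let $g\in C^2(\mathbb R)$ be nondecreasing with $g'$ and $g''$ bounded. Define $G(w)\in H_0^1(\Omega)$ as the solution $x$ of $-\Delta x+g(x)=Bw$.

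The operator $K:=(-\Delta)^{-1}$ is compact on $L^2$ and bounded from $L^1$ to $L^2$. The map $x\mapsto g(x)$ from $L^2$ to $L^1$ has a Lipschitz derivative. Hence $x\mapsto x+Kg(x)$ has a Lipschitz derivative on $Y$. By monotonicity, this map and its derivatives $\mathrm{Id}+Kg'(x)$ are bijective. Thus (A2) holds with its inverse as $\Gamma$ and with $S:=KB$.

A subset of $Y$ is *meagre* if it is a countable union of nowhere dense sets. It is *Haar null* if it lies in a Borel set all of whose translates are null for one Borel probability measure. In finite dimensions, the Haar null sets are the Lebesgue null sets, see [6, 15].

Let $\bar L(t,\cdot)$ be the convex hull of $L(t,\cdot)$. By [23, Corollary 3.47, Theorem 14.50], $\bar L$ is a normal integrand. Moreover, for a.e. $t$, each point of the graph of $\bar L(t,\cdot)$ is a convex combination of points of the graph of $L(t,\cdot)$. We set $\bar R(w):=\int_I\bar L(t,w(t))\,d\mu$ and introduce the *relaxed problem*

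$$\bar J_y(w):=\tfrac12\|G(w)-y\|^2+\bar R(w)\ \to\ \min_{w\in W}. \tag{RP$_y$}$$

The functional $\bar R$ is convex, lower semicontinuous, and coercive. Since $G$ maps weakly convergent sequences to strongly convergent ones, (RP$_y$) has a solution for each $y$. Clearly, $\bar J_y\le J_y$. Local minimizers are understood with respect to the norm of $W$ and are required to have finite cost.

Let $\mathbb D$ be the set of all $d\in W$ with $|d(t)|\le1$ a.e. This set is weakly compact.

**Definition 3.1** Let $\bar R(w)<\infty$. We call $d\in\mathbb D$ *flat* at $w$ if
$$\bar R(w+d)+\bar R(w-d)\le2\bar R(w).$$

**Lemma 3.1** *Let $\bar R(w)<\infty$.*

1. *If $d$ is flat at $w$, then so is $fd$ for each measurable $f\colon I\to[-1,1]$.*
2. *If $0$ is the only flat direction at $w$, then $(w(t),\bar L(t,w(t)))$ is an extreme point of the epigraph of $\bar L(t,\cdot)$ for a.e. $t$, and $R(w)=\bar R(w)$.*

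*Proof* The sets
$$Z(t):=\{e\in\mathbb R^m\mid |e|\le1,\ \bar L(t,w(t)+e)+\bar L(t,w(t)-e)\le2\bar L(t,w(t))\}$$
are closed, convex, and symmetric, and they depend measurably on $t$, see [23, Chapter 14]. By convexity, the reverse of the last inequality always holds. Hence $d$ is flat if and only if $d(t)\in Z(t)$ a.e. This proves the first assertion.

In the situation of the second assertion, a Castaing representation of $Z$ shows that $Z(t)=\{0\}$ a.e. This is the claimed extremality. An extreme point which is a convex combination of points of the graph of $L(t,\cdot)$ must be one of them. Therefore $L(t,w(t))=\bar L(t,w(t))$ a.e. $\square$

For $d\in L^\infty(I;\mathbb R^m)$, define
$$S_d\colon L^2(I)\to Y,\qquad S_df:=S(fd),$$
and let $P_d$ be the orthogonal projection onto the closure of its range. We write $s_1(\cdot)\ge s_2(\cdot)\ge\dots$ for the singular values of a compact operator. Let $\mathcal F$ be the set of all $d\in L^\infty(I;\mathbb R^m)$ for which $S_d$ has finite rank.

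**Definition 3.2** We call $S$ *rich* if $\mathcal F=\{0\}$.

Injective operators are rich. To handle operators which are not, choose a sequence $(d_j)$ in $\mathcal F$ which is dense in $\mathcal F$ for the norm of $W$. Let $\Pi(t)$ be the orthogonal projection of $\mathbb R^m$ onto $\{d_j(t)\mid j\in\mathbb N\}^\perp$. This matrix field is measurable, and $\Pi=\mathrm{Id}$ if $S$ is rich. The function
$$\theta(d):=\Big|\int_I\Pi(t)d(t)\,d\mu\Big|$$
is weakly continuous on $W$.

**Lemma 3.2**

1. *If $d\in\mathcal F$, then $\Pi d=0$.*
2. *If $d\in\mathbb D\setminus\{0\}$ and $\Pi d=0$, there is a measurable $f\colon I\to[-1,1]$ with $fd\ne0$ and $S(fd)=0$.*
3. *For $\delta>0$ and $n\in\mathbb N$, there is $\alpha>0$ such that $s_n(S_d)>2\alpha$ for all $d\in\mathbb D$ with $\theta(d)\ge\delta$.*

*Proof* Each $d\in\mathcal F$ is an a.e. limit of members of $(d_j)$, which gives the first assertion.

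In the second assertion, $d(t)$ lies in the span of the vectors $d_j(t)$ for a.e. $t$. Hence, on some set $E\subset\{d\ne0\}$ of positive measure, $d$ is a finite linear combination of the $d_j$ with bounded measurable coefficients. Thus $S_d$ maps $L^\infty(E)$ into a finite-dimensional space. As $\mu$ is nonatomic, $L^\infty(E)$ is infinite-dimensional, so it contains a nonzero element of the kernel.

Suppose that the third assertion fails. Then there are $d^k\rightharpoonup d$ in $\mathbb D$ with $\theta(d)\ge\delta$ and $s_n(S_{d^k})\to0$. For each $f\in L^2(I)$, we have $fd^k\rightharpoonup fd$, and therefore $S_{d^k}f\to S_df$. This convergence is uniform on the unit sphere of every $n$-dimensional subspace. The max-min formula for singular values yields $s_n(S_d)=0$. Hence $d\in\mathcal F$, and the first assertion contradicts $\theta(d)\ge\delta$. $\square$

## 4 Construction of the perturbation

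We start with a form of the estimate underlying subspace iteration: applying an operator moves every subspace towards the leading singular vectors.

**Lemma 4.1** *Let $T\colon W\to Y$ be linear and compact. Let $s_1\ge\dots\ge s_r>0$ be its leading singular values, with orthonormal singular vectors satisfying $T\psi_j=s_j\varphi_j$. Let $U\subset W$ be a closed subspace, and let $P_U$ and $P$ be the orthogonal projections onto $U$ and $\overline{TU}$. Then, for $q_1\ge\dots\ge q_r\ge0$,*
$$\sum_{j=1}^rq_j\|P\varphi_j\|^2\ge\sum_{j=1}^rq_j\|P_U\psi_j\|^2.$$

*Proof* By summation by parts, it suffices to treat unit weights and an arbitrary number $r$ of leading vectors. Let $\Psi$ and $\Phi$ be the orthogonal projections onto the spans of $\psi_1,\dots,\psi_r$ and $\varphi_1,\dots,\varphi_r$. For $w\in W$,
$$\|\Phi Tw\|\ge s_r\|\Psi w\|,\qquad\|(\mathrm{Id}-\Phi)Tw\|\le s_r\|(\mathrm{Id}-\Psi)w\|.$$
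Consequently, $\Psi w\ne0$ implies $Tw\ne0$ and
$$\frac{\|\Phi Tw\|^2}{\|Tw\|^2}\ge\frac{\|\Psi w\|^2}{\|w\|^2}.$$
Suppose that the $k$th eigenvalue $\lambda$ of $P_U\Psi P_U$ is positive. Then the right-hand side is at least $\lambda$ on a $k$-dimensional subspace of $U$, and $T$ is injective on this subspace. By the Courant–Fischer theorem, the $k$th eigenvalue of $P\Phi P$ is at least $\lambda$. Summation gives $\operatorname{tr}(P\Phi P)\ge\operatorname{tr}(P_U\Psi P_U)$, which is the claim. $\square$

The singular vectors of $S$ itself may concentrate on a small part of $I$, or on a few directions of $\mathbb R^m$. We therefore change the inner product of $W$ pointwise so as to spread them out. This step is inspired by the finite-dimensional normalizations of Lewis [18] and Forster [13].

**Proposition 4.1** *Assume (A1), and let $S\colon W\to Y$ be linear and compact. For each $\delta\in(0,1)$, there is a finite, possibly empty, family of pairwise orthogonal vectors $h_1,\dots,h_r\in Y$ such that*
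$$\|h_j\|^2\le\delta\quad(j=1,\dots,r),\qquad\sum_{j=1}^r\|h_j\|^2\le m+1, \tag{2}$$
*and*
$$\sum_{j=1}^r\|P_dh_j\|^2\ge\tfrac12\theta(d)-\delta\qquad\text{for all }d\in\mathbb D. \tag{3}$$

*Proof* Fix an integer $n>(m+1)/\delta$, and take $\alpha$ from Lemma 3.2(3). Choose a smooth nondecreasing function $q\colon\mathbb R\to[0,\delta]$ with $q=0$ on $(-\infty,1]$ and $q=\delta$ on $[4,\infty)$. Set $F(\lambda):=0$ for $\lambda\le1$ and $F(\lambda):=\int_1^\lambda q(s)s^{-1}ds$ for $\lambda>1$.

Let $\mathcal M$ be the set of symmetric, uniformly positive definite fields $M\in L^\infty(I;\mathbb R^{m\times m})$, acting on $W$ by multiplication. Equip it with the Thompson metric
$$\operatorname{dist}(M,M'):=\inf\{\tau\ge0\mid e^{-\tau}M\preceq M'\preceq e^{\tau}M\text{ a.e.}\}.$$
This metric induces the $L^\infty$-topology. It is complete because its Cauchy sequences are Cauchy in $L^\infty$ and have a common positive lower bound. Define
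$$\mathcal E(M):=\operatorname{tr}F(SMS^*)+\int_I\log\det\big(\mathrm{Id}+\alpha^{-2}M(t)^{-1}\big)\,d\mu.$$
Locally in $M$, only a bounded number of eigenvalues of the compact operator $SMS^*$ contribute to the trace. Hence $\mathcal E$ is finite, continuous, and nonnegative. Ekeland's principle [12] provides $M\in\mathcal M$ with
$$\mathcal E(M')\ge\mathcal E(M)-\tfrac\delta2\operatorname{dist}(M,M')\qquad\text{for all }M'\in\mathcal M. \tag{4}$$
Let $(s_j,\psi_j,\varphi_j)$ be a singular system of $T:=SM^{1/2}$. Put $q_j:=q(s_j^2)$, and define $h_j:=\sqrt{q_j}\,\varphi_j$ for the finitely many $j$ with $q_j>0$.

We first evaluate (4). Let $X$ be a measurable field of symmetric matrices of spectral norm at most $1$, and set $M_\tau:=M^{1/2}e^{\tau X}M^{1/2}$. Then $\operatorname{dist}(M,M_\tau)\le|\tau|$. The operators $SM_\tau S^*=Te^{\tau X}T^*$ form an analytic self-adjoint family. By first-order perturbation theory for isolated eigenvalues [17, Chapter VII], the trace term in $\mathcal E(M_\tau)$ has the derivative
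$$\sum_jF'(s_j^2)\langle\varphi_j,TXT^*\varphi_j\rangle=\sum_jq_j\langle\psi_j,X\psi_j\rangle$$
at $\tau=0$. The integrand of the second term equals $\log\det(\alpha^2M+e^{-\tau X})-\log\det(\alpha^2M)$. Using (4) for both signs of $\tau$, we obtain
$$\Big|\sum_jq_j\langle\psi_j,X\psi_j\rangle-\int_I\operatorname{tr}\big((\mathrm{Id}+\alpha^2M)^{-1}X\big)\,d\mu\Big|\le\frac\delta2. \tag{5}$$
The choice $X=\mathrm{Id}$ gives $\sum_jq_j\le m+1$, which proves (2). Since $n\delta>m+1$, it also gives
$$s_n(T)<2. \tag{6}$$

Now fix $d\in\mathbb D$. Set $e:=M^{-1/2}d/|M^{-1/2}d|$ on $\{d\ne0\}$ and $e:=0$ elsewhere. Multiplication by $X:=ee^\top$ is the orthogonal projection onto $U:=\{fe\mid f\in L^2(I)\}$. The functions $fM^{-1/2}d$ are dense in $U$, so $\overline{TU}$ is the range of $P_d$. Lemma 4.1 and (5) yield
$$\sum_j\|P_dh_j\|^2\ge\int_Ie^\top(\mathrm{Id}+\alpha^2M)^{-1}e\,d\mu-\frac\delta2.$$
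On $E:=\{|M^{-1/2}d|>\alpha\}$, we have $\alpha^2e^\top Me=\alpha^2|d|^2/|M^{-1/2}d|^2\le1$. There the Cauchy–Schwarz inequality gives
$$e^\top(\mathrm{Id}+\alpha^2M)^{-1}e\ge(1+\alpha^2e^\top Me)^{-1}\ge\tfrac12.$$
It follows that
$$\sum_j\|P_dh_j\|^2\ge\tfrac12\mu(E)-\tfrac\delta2. \tag{7}$$

It remains to estimate $\mu(E)$. For $d':=\chi_{I\setminus E}\,d$, we have $S_{d'}f=T(fM^{-1/2}d')$ and $|M^{-1/2}d'|\le\alpha$. By (6), $s_n(S_{d'})\le\alpha s_n(T)<2\alpha$. The choice of $\alpha$ forces $\theta(d')<\delta$. Hence $\theta(d)\le\mu(E)+\delta$, and (7) implies (3). $\square$

We can now define the perturbation. For a finite family $H=(h_1,\dots,h_r)$, write $\eta_H:=\sum_j\xi_jh_j$ with independent standard normal variables $\xi_j$. For a nonempty compact set $K\subset Y$, write
$$|h|_K:=\max_{x\in K}|\langle h,x\rangle|.$$
If $H$ is orthogonal and satisfies (2), and if $x_1,\dots,x_p$ is a $\rho$-net of $K$, then
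$$\mathbb E|\eta_H|_K\le\rho\sqrt{m+1}+\sqrt\delta\sum_{i=1}^p\|x_i\|.$$
This can be made arbitrarily small by choosing first $\rho$ and then $\delta$.

Under (A2), the sets $K_n:=G(\{w\mid\|w\|\le n\})$ are compact. Thus there are $\delta_n\to0$ such that the corresponding families $H_n$ from Proposition 4.1 satisfy
$$\mathbb E|\eta_{H_n}|_{K_n}\le4^{-n}. \tag{8}$$
Taking the $\eta_{H_n}$ independent, we set
$$\eta:=\sum_{n=1}^\infty2^{-n}\eta_{H_n}. \tag{9}$$
By (2), this series converges absolutely almost surely. Its sum is a centered Gaussian element of $Y$ with $\mathbb E\|\eta\|\le\sqrt{m+1}$. It depends on $S$ and $\Gamma$, but not on $L$ or on the target.

## 5 Existence for almost every target

### 5.1 Curvature of the value function

For a continuous convex function $V\colon Y\to\mathbb R$ and a finite family $H$, define the Borel function
$$D_HV(y):=\liminf_{k\to\infty}\ k^2\sum_{h\in H}\big[V(y+h/k)+V(y-h/k)-2V(y)\big]\in[0,\infty].$$
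The following upper bound is a variant of Stein's identity [24].

**Lemma 5.1** *Let $K\subset Y$ be compact, and let $V$ be convex with $|V(y+h)-V(y)|\le|h|_K$ for all $y,h\in Y$. Then, for all $y\in Y$ and $\tau>0$,*
$$\mathbb E\,D_HV(y+\tau\eta_H)\le\tau^{-1}\,\mathbb E|\eta_H|_K.$$

*Proof* Let $\gamma$ be the standard normal density on $\mathbb R^r$. The function $\psi(x):=V(y+\tau\sum_jx_jh_j)$ is convex and Lipschitz continuous. Its second differences are nonnegative, so Fatou's lemma applies. Moving the differences onto $\gamma$, passing to the limit, and integrating by parts, we find
$$\tau^2\,\mathbb E\,D_HV(y+\tau\eta_H)\le\int\psi\,\Delta\gamma\,dx=\int(\nabla\psi(x)\cdot x)\,\gamma(x)\,dx.$$
Finally, $|\nabla\psi(x)\cdot x|\le\tau|\sum_jx_jh_j|_K$ wherever $\psi$ is differentiable. $\square$

For the rest of this subsection, assume (A1)–(A3). For a closed ball $B\subset W$ containing a point where $\bar R$ is finite, set
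$$V_B(y):=\tfrac12\|y\|^2-\min_B\bar J_y=\max_{w\in B}\big\{\langle y,G(w)\rangle-\tfrac12\|G(w)\|^2-\bar R(w)\big\}.$$
This function is convex even if $G$ is nonlinear. It satisfies the assumption of Lemma 5.1 for each compact set $K\supset G(B)$. Flat directions give a lower bound on its curvature.

**Lemma 5.2** *Let $w$ be an interior point of $B$ which minimizes $\bar J_y$ over $B$, and let $d$ be flat at $w$. Then there is $\kappa>0$ such that, for every finite family $H$,*
$$D_HV_B(y)\ge\kappa^{-1}\sum_{h\in H}\|P_d\,\Gamma'(Sw)^*h\|^2.$$

*Proof* Put $z:=Sw$. The gradient of $g:=\langle y,\Gamma(\cdot)\rangle-\frac12\|\Gamma(\cdot)\|^2$ is Lipschitz continuous near $z$, with some constant $\kappa>0$. Fix $h\in Y$ and $f\in L^\infty(I)$, and set $\zeta:=S(fd)$.

For small $\tau>0$, the direction $\tau fd$ is flat at $w$ and $w\pm\tau fd\in B$. Inserting these two points into the maxima defining $V_B(y\pm\tau h)$ gives
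$$\begin{aligned}
&V_B(y+\tau h)+V_B(y-\tau h)-2V_B(y)\\
&\quad\ge g(z+\tau\zeta)+g(z-\tau\zeta)-2g(z)+\tau\langle h,\Gamma(z+\tau\zeta)-\Gamma(z-\tau\zeta)\rangle\\
&\quad\ge\tau^2\big(2\langle\Gamma'(z)^*h,\zeta\rangle-\kappa\|\zeta\|^2\big)+o(\tau^2).
\end{aligned}$$
Divide by $\tau^2$ and take the lower limit. The vectors $\zeta$ are dense in the range of $P_d$, so the supremum of the resulting bound over $f$ is $\kappa^{-1}\|P_d\Gamma'(z)^*h\|^2$. Summing over $h\in H$ proves the claim. $\square$

Fix a countable dense subset of $W$. Let $\mathcal B$ be the family of closed balls with center in this subset and rational radius which contain a point where $\bar R$ is finite. For $B\in\mathcal B$ and $k\in\mathbb N$, let $\mathcal N_{B,k}$ consist of all $y\in Y$ for which there are a minimizer $w$ of $\bar J_y$ over $B$ and a flat direction $d$ at $w$ with
$$\operatorname{dist}(w,W\setminus B)\ge1/k,\qquad\theta(d)\ge1/k. \tag{10}$$

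**Lemma 5.3** *Each set $\mathcal N_{B,k}$ is closed and nowhere dense. Moreover, $\mathbb P(y_0+\varepsilon\eta\in\mathcal N_{B,k})=0$ for all $y_0\in Y$ and $\varepsilon>0$.*

*Proof* Let $y_i\to y$ with $y_i\in\mathcal N_{B,k}$, and let $w_i,d_i$ be associated with $y_i$. We may assume $w_i\rightharpoonup w$ and $d_i\rightharpoonup d$. Both conditions in (10) pass to the limit, since the first one describes a closed ball. For every $w'\in B$,
$$\bar J_y(w)\le\liminf_i\bar J_{y_i}(w_i)\le\limsup_i\bar J_{y_i}(w_i)\le\bar J_y(w').$$
Thus $w$ minimizes $\bar J_y$ over $B$. Taking $w'=w$ shows $\bar R(w_i)\to\bar R(w)$. By weak lower semicontinuity of $\bar R$, the direction $d$ is flat at $w$. Hence $\mathcal N_{B,k}$ is closed.

For large $n$, we have $G(B)\subset K_n$. Condition on all terms of (9) except the $n$th, and apply Lemma 5.1 with $\tau=2^{-n}\varepsilon$. By (8),
$$\mathbb E\,D_{H_n}V_B(y_0+\varepsilon\eta)\le\varepsilon^{-1}2^{-n}.$$
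Fatou's lemma gives
$$\liminf_{n\to\infty}D_{H_n}V_B(y_0+\varepsilon\eta)=0\quad\text{almost surely}. \tag{11}$$

Now take $y\in\mathcal N_{B,k}$ with associated $w$ and $d$. The operator $C:=\Gamma'(Sw)^*-\mathrm{Id}$ is compact. For $\rho>0$, write $C=C_0+C_1$, where $C_0$ has finite rank and $\|C_1\|\le\rho$. Orthogonality and (2) yield
$$\sum_{h\in H_n}\|Ch\|^2\le2\delta_n\|C_0\|_{\mathrm{HS}}^2+2\rho^2(m+1).$$
As $\rho$ is arbitrary, the left-hand side tends to zero. Lemma 5.2 and (3) therefore imply
$$\liminf_{n\to\infty}D_{H_n}V_B(y)\ge\kappa^{-1}\liminf_{n\to\infty}\sum_{h\in H_n}\|P_dh\|^2\ge\frac1{2\kappa k}>0.$$
Comparison with (11) proves the assertion on probabilities.

If $y_0$ were an interior point of $\mathcal N_{B,k}$, then $\mathbb P(y_0+\varepsilon\eta\in\mathcal N_{B,k})$ would tend to $1$ as $\varepsilon\downarrow0$. Hence the interior is empty. $\square$

### 5.2 The existence theorem

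**Theorem 5.1** *Assume (A1) and (A2), and let $\eta$ be the Gaussian element (9). For every integrand $L$ satisfying (A3), there is a meagre Borel set $\mathcal N\subset Y$ with*
$$\mathbb P(y_0+\varepsilon\eta\in\mathcal N)=0\qquad\text{for all }y_0\in Y,\ \varepsilon>0,$$
*such that the following statements hold for each $y\notin\mathcal N$.*

1. *Problem (P$_y$) has a global minimizer and the same optimal value as (RP$_y$). More generally, for every local minimizer $w$ of (RP$_y$), there is $\hat w\in W$ with $S\hat w=Sw$ and $J_y(\hat w)=\bar J_y(w)$.*
2. *If $S$ is rich, every local minimizer $w$ of (RP$_y$) satisfies $R(w)=\bar R(w)$ and is a local minimizer of (P$_y$).*
3. *If $S$ is rich and $\Gamma$ is affine, both problems have the same unique global minimizer. Every minimizing sequence of either problem converges to it strongly in $W$.*

*In particular, $\mathcal N$ is Haar null. If $S$ has finite rank, one can take $\mathcal N=\emptyset$.*

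*Proof* Let $\mathcal N$ be the union of the sets $\mathcal N_{B,k}$. It has the stated smallness properties by Lemma 5.3. If $S$ has finite rank, then $\Pi=0$ by Lemma 3.2(1), so $\mathcal N$ is empty.

Fix $y\notin\mathcal N$. We claim that
$$\Pi d=0\quad\text{for every flat direction $d$ at a local minimizer of (RP$_y$).} \tag{12}$$
Otherwise, some component of $\Pi d$ does not vanish a.e. Let $f$ be its sign. Then $fd$ is flat by Lemma 3.1, and $\theta(fd)>0$. Every local minimizer minimizes $\bar J_y$ over some ball from $\mathcal B$ containing it in the interior. This gives the contradiction $y\in\mathcal N$.

For the first statement, we use an extreme point argument as in Lindenstrauss's proof of Lyapunov's theorem [19]. Let $w$ be a local minimizer of (RP$_y$). By convexity of $\bar R$,
$$\bar R(w')\ge\bar R(w)\quad\text{whenever }Sw'=Sw. \tag{13}$$
The set $\mathcal C:=\{w'\mid Sw'=Sw,\ \bar R(w')\le\bar R(w)\}$ is convex and weakly compact, and $\bar R$ is constant on it. By the Krein–Milman theorem, $\mathcal C$ has an extreme point $\hat w$.

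Let $d$ be flat at $\hat w$. For small $s>0$, the point $w_s:=(1-s)w+s\hat w\in\mathcal C$ is again a local minimizer. Moreover,
$$\bar R(w_s+sd)+\bar R(w_s-sd)\le2(1-s)\bar R(w)+2s\bar R(\hat w)=2\bar R(w_s).$$
Thus $sd$ is flat at $w_s$, and (12) gives $\Pi d=0$.

Suppose that $d\ne0$. Lemmas 3.1(1) and 3.2(2) provide a flat direction $fd\ne0$ at $\hat w$ with $S(fd)=0$. Flatness and (13) imply $\hat w\pm fd\in\mathcal C$, contradicting extremality. Hence $0$ is the only flat direction at $\hat w$. Lemma 3.1(2) yields $R(\hat w)=\bar R(\hat w)=\bar R(w)$, so $J_y(\hat w)=\bar J_y(w)$. If $w$ is a global minimizer of (RP$_y$), then $\hat w$ solves (P$_y$), because $\bar J_y\le J_y$.

If $S$ is rich, then $\Pi=\mathrm{Id}$. By (12), Lemma 3.1(2) applies to every local minimizer of (RP$_y$). Together with $\bar J_y\le J_y$, this proves the second statement.

Finally, let $S$ be rich and $\Gamma$ affine. Then both summands of $\bar J_y$ are convex. If $w^1$ and $w^2$ solve (RP$_y$), so does their midpoint $w$, and
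$$2\bar L(t,w(t))=\bar L(t,w^1(t))+\bar L(t,w^2(t))\quad\text{a.e.}$$
The extremality in Lemma 3.1(2) forces $w^1=w^2$. Since the optimal values agree, $w$ is also the unique solution of (P$_y$).

A minimizing sequence $(w_i)$ of either problem is minimizing for (RP$_y$). Consequently, $w_i\rightharpoonup w$ and $\bar R(w_i)\to\bar R(w)$. Set $\ell_i:=\bar L(\cdot,w_i)$ and $\ell:=\bar L(\cdot,w)$. Weak lower semicontinuity on a measurable set $E$ and on its complement gives $\int_E\ell_i\,d\mu\to\int_E\ell\,d\mu$. Since $\ell_i\ge-a$, the sequence $(\ell_i)$ is eventually bounded in $L^1$. Thus $(w_i,\ell_i)\rightharpoonup(w,\ell)$ in $L^1$.

Visintin's theorem [2, 25] states that a weakly convergent sequence of integrable selections of closed convex subsets of a Euclidean space converges strongly in $L^1$ if its limit is a.e. an extreme point of these sets. Applied to the epigraphs of $\bar L(t,\cdot)$, it gives $(w_i,\ell_i)\to(w,\ell)$ in $L^1$. Since $c|w_i|^2\le\ell_i+a$, Vitali's theorem yields $w_i\to w$ in $W$. $\square$

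**Remark 5.1** The finite-rank case is the classical existence principle of Neustadt [22]. The theorem also gives a bang-bang principle. Let $L$ be the indicator function of the vertex set of a polytope, so that (RP$_y$) is the tracking problem over controls with values in that polytope. If $S$ is rich, then for almost every target, all its local minimizers take values in the vertices a.e.

The next example shows that the perturbation has to be adapted to $G$, and that (A2) cannot be replaced by smoothness and weak continuity alone.

**Example 5.1** Let $I=(0,1)$, $m=1$, and $(Sw)(t):=\int_0^tw(s)\,ds$, and let $L$ be the indicator function of $\{-1,1\}$. The feasible controls are weakly dense in $\mathbb D$.

First take $G=S$ and $Y=L^2(I)$. If $y=Sw$ with $\|w\|_\infty<1$, the infimum in (P$_y$) is zero and is not attained. For $w:=\sum_{j\ge0}2^{-j}\xi_j\cos(j\pi\,\cdot)$, this happens with positive probability, although $Sw$ is a Gaussian element with full support in $Y$.

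Next take $G(w):=\|Sw\|_{L^2}^2$ and $Y=\mathbb R$. For every $y\le0$, the infimum equals $y^2/2$ and is not attained.

## 6 Switching control of the heat equation

We return to the problem of Sect. 2.

**Theorem 6.1** *Problem (SC) has a solution for all targets outside a meagre and Haar null subset of $L^2(\Omega)$. If $1$, $\chi_{\Omega_u}$, and $\chi_{\Omega_v}$ are linearly independent in $L^2(\Omega)$, then, outside such a set, the solution is unique, it solves the convex relaxed problem, and all minimizing sequences converge to it in $L^2(I;\mathbb R^2)$.*

*Proof* By Theorem 5.1, we only need to show that the independence assumption makes the operator (1) rich. Suppose that $S_d$ has a finite-dimensional range $Z$ for some nonzero $d=(d_u,d_v)$. Put $b(t):=d_u(t)\chi_{\Omega_u}+d_v(t)\chi_{\Omega_v}$. Then $e^{-(T-t)A}b(t)\in Z$ for a.e. $t$. Hence there are $t_1<\dots<t_k$ with $d(t_k)\ne0$ and
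$$e^{-(T-t_k)A}b(t_k)=\sum_{i<k}c_i\,e^{-(T-t_i)A}b(t_i)$$
for suitable reals $c_i$. The semigroup is injective, so
$$b(t_k)=\sum_{i<k}c_i\,e^{-(t_k-t_i)A}b(t_i)\in H^1(\Omega).$$
An $H^1$-function with finitely many values on a connected domain is constant. This contradicts the independence assumption. $\square$

The existence assertion also holds if the state is tracked in $L^2$ of a measurable subset of $I\times\Omega$, since the corresponding observation operator is again Hilbert–Schmidt.

For (SC) without control bounds, we can decide whether exceptional targets occur. Let $Q_\lambda$ be the eigenprojections of $A$, and set
$$b_\pm:=\frac{\chi_{\Omega_u}}{\sqrt{\sigma_u}}\pm\frac{\chi_{\Omega_v}}{\sqrt{\sigma_v}},\qquad Y_\pm:=\overline{\operatorname{span}}\{Q_\lambda b_\pm\mid\lambda\ge0\},\qquad\Lambda_\pm:=\{\lambda>0\mid Q_\lambda b_\pm\ne0\}.$$

We use Müntz's theorem in the following form. Let $\Lambda\subset(0,\infty)$ have no finite accumulation point. If $\sum_{\lambda\in\Lambda}1/\lambda=\infty$, the functions $e^{-\lambda(T-t)}$, $\lambda\in\Lambda$, span a dense subspace of $C[0,T]$. If the sum is finite, then these functions and the constants do not span a dense subspace of $L^1(E)$ for any compact set $E\subset[0,T]$ of positive measure. The latter statement is due to Borwein and Erdélyi [5].

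**Theorem 6.2** *Consider (SC) without control bounds. There is a target for which it has no solution if and only if*
$$\Big(Y_+\not\subset Y_-\ \text{ and }\sum_{\lambda\in\Lambda_-}\frac1\lambda=\infty\Big)\quad\text{or}\quad\Big(Y_-\not\subset Y_+\ \text{ and }\sum_{\lambda\in\Lambda_+}\frac1\lambda=\infty\Big).$$
*In particular, it has a solution for every target if $\Omega$ is an interval.*

*Proof* Shift the target so that $x_0=0$. Use $\sqrt{\sigma_u}\,u$ and $\sqrt{\sigma_v}\,v$ as the controls, and denote them by $u$ and $v$ again. Then $\bar L(u,v)=\frac12(|u|+|v|)^2$. Changing the sign of $v$ interchanges $b_+$ and $b_-$.

A control $w$ solves the relaxed problem if and only if $p:=S^*\varphi$, with $\varphi:=y-Sw$, satisfies $p(t)\in\partial\bar L(w(t))$ a.e. Here
$$p_1(t)\pm p_2(t)=\sum_\lambda e^{-\lambda(T-t)}\langle\varphi,Q_\lambda b_\pm\rangle.$$
This Dirichlet series is analytic for $t<T$. It vanishes on a set of positive measure if and only if $\varphi\perp Y_\pm$.

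"$\Longrightarrow$" Suppose that (SC) has no solution. Let $w=(u,v)$ be an extreme point of the convex, weakly compact solution set of the relaxed problem. Then $uv\ne0$ on a set of positive measure. By symmetry, we may assume that $uv>0$ and $\min\{|u|,|v|\}\ge\rho>0$ on a compact set $E$ of positive measure. On $E$, we have $p_1=p_2=u+v\ne0$. Hence $\varphi\perp Y_-$ and $\varphi\not\perp Y_+$, so $Y_+\not\subset Y_-$.

Assume that $\sum_{\lambda\in\Lambda_-}1/\lambda<\infty$. Then there is a nonzero $f\in L^\infty(E)$ with $|f|\le\rho$ which annihilates $e^{-\lambda(T-t)}$ for all $\lambda\in\Lambda_-\cup\{0\}$. Extend it by zero. We obtain $S(f,-f)=0$ and $\bar R(w\pm(f,-f))=\bar R(w)$, contradicting the extremality of $w$.

"$\Longleftarrow$" By symmetry, assume the first alternative. Choose $\varphi\perp Y_-$ with $\varphi\not\perp Y_+$. Then $S^*\varphi=(q,q)$ with $q\ne0$ a.e. The controls satisfying $(q,q)\in\partial\bar L(w)$ a.e. are exactly
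$$w_\vartheta:=(\vartheta q,(1-\vartheta)q),\qquad\vartheta\colon I\to[0,1]\text{ measurable}.$$
Set $y:=\varphi+Sw_{1/2}$. Then $w_{1/2}$ solves the relaxed problem. The optimal observation is unique by strict convexity, so every relaxed solution is some $w_\vartheta$ with $Sw_\vartheta=Sw_{1/2}$. This equation implies
$$\int_0^T\big(\vartheta(t)-\tfrac12\big)q(t)e^{-\lambda(T-t)}dt=0\qquad\text{for all }\lambda\in\Lambda_-.$$
Müntz's theorem gives $\vartheta=\frac12$. Thus the only relaxed solution violates the switching constraint.

On the other hand, take $\{0,1\}$-valued functions $\vartheta_i\rightharpoonup\frac12$. They define feasible controls with $J_y(w_{\vartheta_i})\to\bar J_y(w_{1/2})$. Any solution of (SC) would therefore solve the relaxed problem, so none exists.

On an interval, the eigenvalues are proportional to $j^2$, and both series converge. $\square$

**Example 6.1** Let $\Omega=(0,\pi)^2$, $\Omega_u=(0,1)^2$, $\Omega_v=(\pi-1,\pi)\times(0,1)$, and $\sigma_u=\sigma_v=1$, without control bounds. Under reflection in the line $\omega_1=\pi/2$, the elements of $Y_+\ne\{0\}$ are even and those of $Y_-$ are odd. Hence $Y_+\not\subset Y_-$.

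For odd $j$ and $k\ge1$, the inner product of $b_-$ with $\cos(j\omega_1)\cos(k\omega_2)$ equals $2\sin(j)\sin(k)/(jk)\ne0$. Thus $\Lambda_-$ contains $j^2+k^2$ for all such $j$ and $k$. In particular, it contains all primes congruent to $1$ modulo $4$, whose reciprocals have a divergent sum. By Theorem 6.2, some target admits no optimal control. Consequently, the exceptional sets in Theorems 5.1 and 6.1 cannot be omitted.

## 7 Discretized problems

Discretizing a problem with affine $G$ leads to a program of the form
$$\tfrac12|\mathbf Sw-y|^2+\sum_{k=1}^lL_k(w_k)\ \to\ \min,\qquad w=(w_1,\dots,w_l)\in(\mathbb R^m)^l, \tag{14}$$
with $\mathbf S\in\mathbb R^{n\times ml}$. The underlying measure now has atoms, and relaxation can be inexact for an open set of targets. This happens already for $\min\{(w-y)^2\mid w=\pm1\}$.

Replace each $L_k$ by its convex hull $\bar L_k$, and consider the extreme points $w$ of the resulting solution set. Let $\nu(y)$ be the largest number of indices $k$ with $L_k(w_k)\ne\bar L_k(w_k)$ at such a point. Classical Shapley–Folkman arguments bound this number in ter of $n$, see [1]. Under random perturbation, there is a bound which involves neither $n$ nor $l$. Its proof is related to the computation of degrees of freedom by Meyer and Woodroofe [21].

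**Theorem 7.1** *Let the functions $L_k$ be proper and lower semicontinuous, and suppose that $|w|\le\rho$ whenever all $L_k(w_k)$ are finite. Let $\xi$ be standard normal in $\mathbb R^n$. Then, for all $y_0\in\mathbb R^n$ and $\varepsilon>0$, the (outer) expectation of $\nu$ satisfies*
$$\mathbb E\,\nu(y_0+\varepsilon\xi)\le\frac{\rho\,\|\mathbf S\|_F}{\varepsilon},$$
*where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof* Fix $y$ and an extreme solution $w$ attaining $\nu(y)$. As in Lemma 3.1, if $L_k(w_k)\ne\bar L_k(w_k)$, then $\bar L_k$ is affine on a nontrivial segment with midpoint $w_k$. Choosing one such direction in each affected block, we obtain a subspace $U$ of dimension $\nu(y)$ such that $\sum_k\bar L_k$ is affine on $w+U$ near $w$.

Along a direction in $U\cap\ker\mathbf S$, the relaxed objective is affine near $w$, and hence constant by optimality. Extremality therefore shows that $\mathbf S$ is injective on $U$.

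Let $V(y)$ be $\frac12|y|^2$ minus the relaxed optimal value. Let $H$ be the standard basis of $\mathbb R^n$, and let $P$ be the orthogonal projection onto $\mathbf SU$. The computation in Lemma 5.2, with $\Gamma=\mathrm{Id}$, $\kappa=1$, and $\zeta\in\mathbf SU$, gives
$$D_HV(y)\ge\operatorname{tr}P=\nu(y).$$
Now apply Lemma 5.1 with $K:=\{\mathbf Sw\mid|w|\le\rho\}$, and note that $\mathbb E|\xi|_K=\rho\,\mathbb E|\mathbf S^\top\xi|\le\rho\|\mathbf S\|_F$. $\square$

To apply this to (SC), suppose that all control bounds have modulus at most $\beta$. Use piecewise constant controls on $l$ equal time steps, a conforming Galerkin method in space, and the implicit Euler scheme. In $L^2$-orthonormal coordinates, we obtain (14) with $\rho=\beta\sqrt T$.

The Euler steps are contractions. Hence the two columns of $\mathbf S$ belonging to one time step have squared norms at most $T|\Omega_u|/l$ and $T|\Omega_v|/l$. Under discrete white noise of amplitude $\varepsilon$ on the target, an extreme relaxed solution therefore violates, in expectation, at most
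$$\frac{\beta T\sqrt{|\Omega_u|+|\Omega_v|}}{\varepsilon}$$
of the $l$ switching constraints. This bound holds for every spatial mesh and every $l$.

## 8 Final remarks

Under (A1)–(A3), tracking problems with arbitrary closed pointwise constraints are solvable for almost every target. For such targets, Sobolev regularization is not needed to obtain existence. It may still be desirable for modelling reasons, because Theorem 5.1 gives no regularity of the optimal controls and no bound on their number of switches.

The covariance in (9) comes from a variational principle and is not explicit. It would be useful to know which standard random fields can replace it for a given equation. Two classes remain outside our assumptions: noncompact observation operators, which arise in boundary control of waves, and general nonlinear equations with partial or terminal observation. Example 5.1 shows that the second class needs additional hypotheses.
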